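\documentclass[aps,pre,onecolumn,nofootinbib]{revtex4-2}

\usepackage{amsmath,amssymb}
\usepackage{bm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newcommand{\bb}{\bm{b}}
\newcommand{\Aut}{\operatorname{Aut}}

\begin{document}

\title{Nested community structure of the pseudofractal web at every depth}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
The pseudofractal scale-free web on $n$ nodes has been reported to be best
described by a hierarchy of about $\sqrt n$ communities. That conclusion rests
on an evidence that scores one partition at a time. I compute the evidence of
the hierarchy itself, under Peixoto's nested stochastic block model with $L$
levels, summed over all hierarchies. With or without degree correction, the
log-evidence ratio against the unpartitioned network is
$(1-2^{-L})\,n\ln n+O(n)$, uniformly in $L$. No model that is invariant under
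relabelling of the nodes can exceed $n\ln n+O(n)$ against the same null. To
leading order, a flat partition therefore collects half of the attainable
log-evidence, and each further level collects half of the remainder. The
posterior concentrates on hierarchies whose finest level has an effective
(entropic) number of groups of order $n^{1-2^{-L}}$, so the square root is the
first term of the sequence $n^{1/2},n^{3/4},n^{7/8},\dots$. The evidence law
extends, as $(1-2^{-L})(m-n)\ln n+O(n)$, to every connected simple planar graph
with $m$ edges whose degrees $k$ have a bounded mean of $k\ln k$.
\end{abstract}

\maketitle

\section{Introduction}
\label{sec:intro}

Networks grown by local rules tend to develop communities, and Bayesian model
comparison turns this observation into a calculation~\cite{vazquez2025}. The
calculation can be done by hand on deterministic graphs such as the
pseudofractal web of Dorogovtsev, Goltsev, and Mendes~\cite{dgm}.
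Vazquez~\cite{web} evaluated a degree-corrected block-model evidence for the
partitions of this graph into its self-similar sub-webs. Through nine
generations the best of them has about $\sqrt n$ blocks, and he interpreted the
result as a nested hierarchy resolved down to its geometric midpoint. The same
scale was then obtained from modularity on the diamond lattice~\cite{diamond},
and the exponent $1/2$ has since served as the self-similar baseline against
which real networks are compared~\cite{powerlaw}.

The evidence used in Ref.~\cite{web} is flat: it scores each level of the
hierarchy separately. Flat rules have a resolution limit near $\sqrt n$ groups.
This is known for modularity~\cite{fortunato} and for description
length~\cite{peixoto2013}, and was recently worked out, with a logarithmic
correction, for conjugate Bernoulli evidences~\cite{papamichalis}. Peixoto
introduced the nested stochastic block model (SBM) to overcome the
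limit~\cite{peixoto2014,peixoto2017}. In the work closest to the present one,
he estimated from equal, well-separated planted groups that unrestricted
nesting resolves of order $n/\ln n$ of them. Nesting relaxes the resolution
limit of the map equation as well~\cite{kawamoto}. These analyses compare
selected candidate partitions. As far as I know, they leave open what a given
number of levels can achieve, and how large the evidence is once all
hierarchies are taken into account.

Here I answer both questions for the web. Let $R_L$ be the evidence ratio of
the nested SBM with $L$ levels to the unpartitioned network. I prove that
\begin{equation}
\ln R_L=\bigl(1-2^{-L}\bigr)\,n\ln n+O(n),
\qquad
K_{\mathrm{eff}}=\Theta\bigl(n^{1-2^{-L}}\bigr).
\label{eq:main}
\end{equation}
Here $K_{\mathrm{eff}}$ is the exponential of the entropy of the finest
partition, and the second relation holds with posterior probability at least
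$1-\exp(-n)$. Both hold with and without degree correction, and all constants
are independent of $L$, which may grow with $n$. No model that treats the node
labels symmetrically has a log-evidence ratio above $n\ln n+O(n)$.
Equation~\eqref{eq:main} thus measures the whole distance between a flat
description of the web and the best possible one, and shows how it is covered
level by level.

The main step is an upper bound on a sum over superexponentially many
hierarchies. A symmetry argument disposes of the sum for a spanning tree, and a
telescoping inequality limits what each remaining edge can contribute. I first
specify the model (Sec.~\ref{sec:model}) and prove this bound
(Sec.~\ref{sec:upper}). I then construct a matching hierarchy, on the web and
on other planar graphs (Sec.~\ref{sec:lower}), and deduce the sizes of the
groups at every level (Sec.~\ref{sec:sizes}). Section~\ref{sec:conclusions}
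collects the results and their limits.

\section{Model and detection rule}
\label{sec:model}

\subsection{The graphs}

Generation $0$ of the web is a triangle of three seed nodes. Generation $t+1$
is obtained from generation $t$ by adding, for each edge, a new node adjacent
to its two ends. I call these two new edges the \emph{birth edges} of the node.
Generation $t$ is planar and has
\begin{equation}
n=\tfrac32(3^t+1),\qquad m=3^{t+1}=2n-3
\end{equation}
nodes and edges. There are $3^{t+1-a}$ nodes of degree $2^a$ for $1\le a\le t$,
and three seeds of degree $2^{t+1}$. Since $\sum_{a\ge1}a(2/3)^a=6$, the
degrees $k_i$ satisfy
\begin{equation}
\sum_i k_i\ln k_i\le Dn
\label{eq:D}
\end{equation}
with $D=12\ln2$.

Much of the argument needs nothing more. Throughout, $A$ is a connected simple
graph with $n\ge3$ nodes and $m$ edges that satisfies Eq.~\eqref{eq:D}. From
$k\le1+k\ln k$ it follows that $n-1\le m\le(D+1)n/2$. Unless stated otherwise,
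the constants implied by $O(\cdot)$ and $\Theta(\cdot)$ depend on $D$ alone.
For the web they are absolute.

\subsection{Nested block model evidence}

The detection rule is the microcanonical nested SBM of
Ref.~\cite{peixoto2017}, with a prescribed number of levels. The groups of
level $0$ are the $K_0=n$ nodes. A \emph{hierarchy of depth $L$} is a sequence
$\bb=(b_1,\dots,b_L)$ of surjections
$b_l:\{1,\dots,K_{l-1}\}\to\{1,\dots,K_l\}$, where $b_l$ collects the groups of
level $l-1$ into the groups of level $l$. Level $L+1$ is a single group
containing everything, and is not counted in the depth. For a group $r$ of
level $l\ge1$, let $c_r$ be its number of children, that is, of groups of level
$l-1$ inside it. The prior draws $K_l$, then the numbers $c_r$, then $b_l$,
each uniformly:
\begin{equation}
P(\bb)=\prod_{l=1}^{L}\frac{1}{K_{l-1}}
\binom{K_{l-1}-1}{K_l-1}^{-1}
\frac{\prod^{(l)}_r c_r!}{K_{l-1}!}.
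\label{eq:prior}
\end{equation}
A superscript $(l)$ restricts a product or sum to the groups of level $l$.

Given $\bb$, the $m$ edges are handed down from the top. At each level $l\ge2$,
the edges held by a pair of groups are divided among the pairs of their
children, all vectors of counts being equally likely. Each edge held by a pair
$r,s$ of level $1$ then picks its ends independently and uniformly in $r$ and
$s$. Write $e_{rs}$ for the number of edges between two groups of the same
level, and $e_{rr}$ for the number inside $r$. The probability of a simple
graph $A$ is
\begin{equation}
P(A\mid\bb)=\prod_{r\le s}^{(1)}\frac{e_{rs}!}{N_{rs}^{\,e_{rs}}}\;
\prod_{l=2}^{L+1}\prod_{r\le s}^{(l)}
\binom{N_{rs}+e_{rs}-1}{e_{rs}}^{-1},
\label{eq:lik}
\end{equation}
where $N_{rs}=c_rc_s$ for $r\ne s$, while $N_{rr}=c_r^2/2$ at level $1$ and
$N_{rr}=c_r(c_r+1)/2$ above it. The evidence and the evidence ratio are
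\begin{equation}
P_L(A)=\sum_{\bb}P(\bb)\,P(A\mid\bb),\qquad R_L=\frac{P_L(A)}{P_0(A)} .
\end{equation}
For each number of edges, $P_L$ is a probability distribution on multigraphs
with loops, and it is invariant under relabelling of the nodes. Depth $0$ is
the unpartitioned network,
\begin{equation}
\ln P_0(A)=\ln\bigl[m!\,(2/n^2)^m\bigr]=-m\ln n+O(n).
\label{eq:null}
\end{equation}
Depth $1$ is the flat SBM, the microcanonical counterpart of the rules of
Ref.~\cite{web}. From now on $L\ge1$.

\subsection{Degree correction and the choice of prior}

Let $\kappa_r$ be the degree sum of group $r$. Given the counts $e_{rs}$, the
plain model~\eqref{eq:lik} assigns to the degree sequence the multinomial
probability
\begin{equation}
\mu(\bm k)=\frac{1}{\prod_ik_i!}\prod_r^{(1)}
\frac{\kappa_r!}{c_r^{\,\kappa_r}} .
\end{equation}
Degree correction~\cite{karrer,peixoto2017} replaces $\mu$ by a prior $p$, so
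that $P_{\mathrm{dc}}(A\mid\bb)=P(A\mid\bb)\,p(\bm k)/\mu(\bm k)$. Two priors
are standard~\cite{peixoto2017}. The first is uniform on the degree sequences
with the given sums $\kappa_r$, of which there are at most
$\prod_r2^{c_r+\kappa_r}=2^{n+2m}$. The second draws uniformly the degree
histograms of the groups, and then a sequence with these histograms. In both
cases $4^{-n-2m}\le p\le1$. Moreover $\exp(-2m-Dn)\le\mu\le1$, because
$\kappa_r\ge c_r$ and $\ln x!\ge x\ln x-x$. Hence
\begin{equation}
\ln P_{\mathrm{dc}}(A\mid\bb)=\ln P(A\mid\bb)+O(n)
\label{eq:dc}
\end{equation}
uniformly over all hierarchies of all depths, including the null. The results
below are insensitive to such a change, so I prove them for the plain model.

One may also replace the uniform division of $e$ edges among $N$ pairs by a
symmetric Dirichlet-multinomial law with parameter $\alpha>0$. This multiplies
its probability by $2e$ factors of the form $(\alpha+x)/(1+x)$ or
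$(N+x)/(N\alpha+x)$ with $x\ge0$. It therefore changes $\ln P(A\mid\bb)$ by at
most $2mL|\ln\alpha|$. At fixed depth the results hold for every $\alpha$, with
constants that then depend on $\alpha$ and $L$.

\section{Upper bound on the evidence}
\label{sec:upper}

\subsection{A ceiling for all symmetric models}

I start from a standard count, familiar from graph compression~\cite{choi}. A
graph $G$ on $n$ nodes has $n!/|\Aut G|$ distinct labelled copies. If a
probability distribution $Q$ is invariant under relabelling, these copies are
equally likely, so $Q(G)\le|\Aut G|/n!$. Let $G$ be a connected spanning
subgraph of $A$. An automorphism of $G$ can be specified by choosing the image
of one node and then, in breadth-first order, the images of the neighbours of
each node. Thus $|\Aut G|\le n\prod_ik_i!\le n\exp(Dn)$, and
\begin{equation}
\ln Q(G)\le-n\ln n+O(n).
\label{eq:sym}
\end{equation}
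Taking $G=A$ and using Eq.~\eqref{eq:null} gives
\begin{equation}
\ln\frac{Q(A)}{P_0(A)}\le(m-n)\ln n+O(n).
\label{eq:ceiling}
\end{equation}
For the web this is the ceiling $n\ln n+O(n)$.

\subsection{Reduction to a spanning tree}

Fix a hierarchy. For an edge $ij$ of $A$ and a level $1\le l\le L+1$, let $r,s$
be the groups of that level containing $i,j$, and define
\begin{equation}
z_l(ij)=\max\Bigl\{0,\ \ln\frac{N_{rs}}{e_{rs}}\Bigr\},\qquad
z(ij)=\sum_{l=1}^{L+1}z_l(ij).
\end{equation}
The counts $e_{rs}$ here are always those of the full graph $A$.

Let $S$ be any subgraph of $A$ on the same nodes, and insert the missing edges
one at a time. Each insertion raises one count at each level, say from $x-1$ to
$x$, where $1\le x\le e_{rs}$. The corresponding factor of Eq.~\eqref{eq:lik}
is multiplied by $x/N_{rs}$ at level $1$, and by $x/(N_{rs}+x-1)$ at a higher
level. Both multipliers are at most $\min\{1,e_{rs}/N_{rs}\}$; at level $1$
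this uses $e_{rs}\le N_{rs}$, which holds because $A$ is simple. Therefore
\begin{equation}
P(A\mid\bb)\le P(S\mid\bb)\,
\exp\Bigl[-\sum_{ij\in A\setminus S}z(ij)\Bigr].
\label{eq:insert}
\end{equation}
When $S$ is a spanning tree, Eq.~\eqref{eq:sym} controls the average of
$P(S\mid\bb)$ over the prior. What remains is to bound the costs $z(ij)$ from
below, for every hierarchy.

\subsection{The cost of an edge}

The mechanism is easiest to see when all groups of level $l$ have the same size
$v_l$. A group then has $(v_l/v_{l-1})^2$ pairs of children and of order $v_l$
edges, so level $l$ is cheap only if $v_l\lesssim v_{l-1}^2$. Sizes can at most
square from one level to the next, and reaching $v_{L+1}=n$ requires
$v_1\gtrsim n^{2^{-L}}$. I now prove this for arbitrary hierarchies, together
with a penalty for departing from these sizes.

Write $\kappa_l(i)$ and $c_l(i)$ for the degree sum and the number of children
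of the level-$l$ group containing node $i$, so that $\kappa_0(i)=k_i$ and
$\kappa_{L+1}(i)=2m$. Set
\begin{equation}
u_l(i)=\ln\kappa_l(i),\qquad
\lambda=2^{-L}\ln(2m),\qquad
d_i=\max_{1\le l\le L}\bigl|2^{1-l}u_l(i)-\lambda\bigr| .
\label{eq:d}
\end{equation}
Unequal siblings are accounted for by
\begin{equation}
\rho_l(i)=\frac{\kappa_l(i)}{c_l(i)\,\kappa_{l-1}(i)},\qquad
\delta_l(i)=\max\{0,\ln\rho_l(i)\},\qquad
\epsilon_i=2\ln k_i+\sum_{l=1}^{L+1}2^{2-l}\delta_l(i).
\end{equation}
In the sum $\sum_ik_i\rho_l(i)$, each child of a level-$l$ group $r$
contributes $\kappa_r/c_r$, so the sum equals $2m$. Since $\delta_l\le\rho_l$,
\begin{equation}
\sum_{ij\in A}(\epsilon_i+\epsilon_j)=\sum_ik_i\epsilon_i\le2Dn+8m=O(n),
\label{eq:eps}
\end{equation}
whatever the hierarchy and its depth. I claim that, for every edge $ij$ and
either of its ends $i$,
\begin{equation}
z(ij)\ge\lambda+d_i-\epsilon_i-\epsilon_j .
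\label{eq:edge}
\end{equation}

To prove the claim, let $r,s$ be the level-$l$ groups of $i,j$. Then
\begin{equation}
\frac{e_{rs}}{N_{rs}}\le
\frac{\min\{\kappa_l(i),\kappa_l(j)\}}{c_l(i)\,c_l(j)} .
\label{eq:density}
\end{equation}
This is immediate for $r\ne s$. For $r=s$ it follows from
$e_{rr}\le\kappa_r/2$ and $N_{rr}\ge c_r^2/2$. Put
$U_l=\max\{u_l(i),u_l(j)\}$ and $g_l=|u_l(i)-u_l(j)|$. Inserting
$\ln c_l\ge u_l-u_{l-1}-\delta_l$ for both ends into Eq.~\eqref{eq:density}
gives
\begin{equation}
z_l(ij)+\delta_l(i)+\delta_l(j)\ \ge\ U_l-u_{l-1}(i)-u_{l-1}(j)
\ =\ U_l-2U_{l-1}+g_{l-1}.
\label{eq:step}
\end{equation}
Now rescale, defining
\begin{equation}
x_l=2^{1-l}U_l,\qquad
y_l=2^{1-l}\bigl[z_l(ij)+\delta_l(i)+\delta_l(j)\bigr],\qquad
\sigma_l=y_l-(x_l-x_{l-1}).
\end{equation}
Then $y_l\ge0$ and $x_{L+1}=\lambda$, and Eq.~\eqref{eq:step} says that
$\sigma_l\ge2^{1-l}g_{l-1}\ge0$. Let $\sigma=\sum_{l=1}^{L+1}\sigma_l$ and
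$Y=\sum_{l=2}^{L+1}y_l$. The first sum telescopes to
$\sigma=y_1+Y-\lambda+x_0$, whence
\begin{equation}
\lambda+\sigma+Y=x_0+y_1+2Y\le z(ij)+\epsilon_i+\epsilon_j .
\label{eq:tele}
\end{equation}
The inequality uses $x_0\le2\ln k_i+2\ln k_j$, and $2^{2-l}\le1$ for $l\ge2$.

It remains to show that $d_i\le\sigma+Y$. For $1\le l\le L$ we have
$\lambda-x_l=\sum_{a=l+1}^{L+1}(y_a-\sigma_a)$, and therefore
\begin{equation}
-\sigma\le\lambda-x_l\le Y-\sigma_{l+1}.
\end{equation}
On the other hand,
\begin{equation}
0\le x_l-2^{1-l}u_l(i)\le2^{1-l}g_l\le2\sigma_{l+1}.
\end{equation}
Adding these two lines gives $|\lambda-2^{1-l}u_l(i)|\le\sigma+Y$. Together
with Eq.~\eqref{eq:tele}, this proves Eq.~\eqref{eq:edge}.

\subsection{Summing over hierarchies}

Let $S$ be a spanning tree of $A$, which omits $m-n+1$ edges. Combine
Eqs.~\eqref{eq:insert}, \eqref{eq:eps} and \eqref{eq:edge}, and use $d_i\ge0$
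and $\lambda\ge2^{-L}\ln n$. For every $\bb$,
\begin{equation}
P(A\mid\bb)\le P(S\mid\bb)\exp\bigl[-2^{-L}(m-n)\ln n+O(n)\bigr].
\end{equation}
Multiply by $P(\bb)$ and sum. The sum on the right is $P_L(S)$, the probability
of the tree under the same model with $n-1$ edges, and Eq.~\eqref{eq:sym}
applies to it. Hence
\begin{equation}
\ln P_L(A)\le-n\ln n-2^{-L}(m-n)\ln n+O(n).
\label{eq:upper}
\end{equation}
This bound does not use planarity. Taking instead for $S$ the graph with no
edges, for which $P(S\mid\bb)=1$, gives
\begin{equation}
\max_{\bb}\ln P(A\mid\bb)\le-2^{-L}m\ln n+O(n).
\label{eq:upperlik}
\end{equation}

\section{A hierarchy that attains the bound}
\label{sec:lower}

\subsection{Nested partitions with few occupied pairs}

Let $T$ be an integer with $n\le3^T\le3n$. Call a sequence
$\mathcal P_0,\dots,\mathcal P_T$ of partitions of the nodes a \emph{ladder}
if it has three properties:
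\begin{enumerate}
\item[(i)] $\mathcal P_0$ consists of singletons, and $\mathcal P_T$ of one
group;
\item[(ii)] each group of $\mathcal P_{h+1}$ is a union of at most three groups
of $\mathcal P_h$;
\item[(iii)] at most $9\cdot3^{T-h}$ pairs $r\le s$ of groups of $\mathcal P_h$
are occupied, meaning that $e_{rs}>0$.
\end{enumerate}
By (i) and (ii), $\mathcal P_h$ has at most $3^{T-h}$ groups, each of at most
$3^h$ nodes.

The web has a ladder made of the sub-webs of Ref.~\cite{web}. In one generation
an edge gives rise to three edges, itself and two new ones. The edges of
generation $t$ are thus the leaves of a complete ternary tree of height
$T=t+1$. Call the set of leaves below a tree vertex of height $h$ an
\emph{$h$-cell}. For $h\le t$ it is the sub-web grown from one edge of
generation $t-h$, whose ends are the \emph{poles} of the cell. Give each
non-seed node one of its birth edges, and give the three seeds the three sides
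of the initial triangle, so that distinct nodes own distinct edges. Let
$\mathcal P_h$ group the nodes according to the $h$-cell containing the edge
they own, discarding empty groups. Properties (i) and (ii) are clear. A node of
a cell that is not a pole has all its edges in that cell, so it belongs to the
group of the cell. The edges of a cell therefore occupy at most four pairs: the
group of the cell with itself, this group with the group of either pole, and
the groups of the two poles. There are $3^{T-h}$ cells, which gives (iii).

Every simple planar graph has a ladder too. Yannakakis~\cite{yannakakis} proved
that the nodes of a planar graph can be ordered, and its edges divided into
four classes, so that no class contains two edges $ab$ and $cd$ with
$a<c<b<d$. Take $T=\lceil\log_3n\rceil$, and let $\mathcal P_h$ cut this order
into consecutive intervals of $3^h$ nodes, the last possibly shorter.
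Contracting the intervals creates no such crossing. If there are $K$ intervals,
the pairs $r<s$ occupied by one class therefore form an outerplanar graph,
which has at most $2K$ edges. With the diagonal pairs, at most
$9K\le9\cdot3^{T-h}$ pairs are occupied.

\subsection{Choosing the levels}

Given a ladder, let $\bb^*$ be a hierarchy whose level $l$ is
$\mathcal P_{h_l}$, where
\begin{equation}
h_l=\min\bigl\{T,\ \lceil2^{\,l-1-L}T\rceil+l\bigr\},\qquad1\le l\le L+1 .
\label{eq:levels}
\end{equation}
The $h_l$ increase strictly until they reach $T$, and $h_{L+1}=T$. Since
$\lceil2x\rceil\le2\lceil x\rceil$,
\begin{equation}
2^{-L}T\le h_1\le2^{-L}T+2,\qquad
h_l\le2h_{l-1}+2-l\quad\text{if } l\ge2 \text{ and } h_{l-1}<T .
\label{eq:hprops}
\end{equation}
The offset $+l$ in Eq.~\eqref{eq:levels} will make the costs of the upper
levels summable, and hence the result uniform in $L$.

On the web at fixed depth, this hierarchy cuts near generations
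$t/2,\,3t/4,\,7t/8,\dots$. Its coarsest level is the midpoint found in
Ref.~\cite{web}, and each finer level halves the generations that remain. Every
edge between two groups of $\mathcal P_h$ touches a node of generation at most
$t-h$, and these nodes have degree sum $2m(2/3)^h$. At fixed depth the groups
of $\bb^*$ are therefore communities in the ordinary sense, joined by a
vanishing fraction of the edges.

Consider the level-$1$ factor of Eq.~\eqref{eq:lik}. There
$N_{rs}\le9^{h_1}$, and at most $9\cdot3^{T-h_1}$ nonzero counts add up to $m$.
By $\ln x!\ge x\ln x-x$ and the convexity of $x\ln x$,
\begin{equation}
\sum_{r\le s}^{(1)}\ln\frac{e_{rs}!}{N_{rs}^{\,e_{rs}}}
\ \ge\ m\ln\frac{m}{9\cdot3^{T-h_1}}-m-m\ln9^{h_1}
\ =\ -2^{-L}m\ln n+O(n).
\label{eq:bottom}
\end{equation}

Next consider a level $l\ge2$. If $h_{l-1}=T$, its factor equals $1$. Otherwise
$N_{rs}\le9^{h_l-h_{l-1}}$, and I use the inequality
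\begin{equation}
\binom{N+e-1}{e}\le\binom{N+e}{e}=\sum_a\binom Na\binom ea
\le\sum_a\frac{(Ne)^a}{(a!)^2}\le\exp\bigl(2\sqrt{Ne}\bigr).
\end{equation}
The Cauchy--Schwarz inequality over the occupied pairs, followed by
Eq.~\eqref{eq:hprops}, gives
\begin{equation}
\sum_{r\le s}^{(l)}\ln\binom{N_{rs}+e_{rs}-1}{e_{rs}}
\le2\cdot3^{h_l-h_{l-1}}\sqrt{9\cdot3^{T-h_l}\,m}
\le6\sqrt{3^Tm}\;3^{1-l/2}.
\end{equation}
The sum of these costs over all $l$ is $O(n)$. With Eq.~\eqref{eq:bottom},
\begin{equation}
\ln P(A\mid\bb^*)\ge-2^{-L}m\ln n-O(n).
\label{eq:lowerlik}
\end{equation}

Finally, consider the prior~\eqref{eq:prior}. Its $l$th factor equals $1$ if
$K_{l-1}=1$. It is always at least $(4K_l)^{-K_{l-1}}$, because the multinomial
coefficient is at most $K_l^{K_{l-1}}$ and each of the other two denominators
is at most $2^{K_{l-1}}$. Levels with $K_l>1$ have distinct $h_l$, so
\begin{equation}
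\sum_{l\ge1:\,K_l>1}K_l\le\tfrac32\,3^{T-h_1}\le\tfrac92\,n^{1-2^{-L}} .
\label{eq:Ksum}
\end{equation}
In particular $\ln K_1\le(1-2^{-L})\ln n+O(1)$. Using $K_{l+1}\le K_l$ and
adding Eq.~\eqref{eq:lowerlik},
\begin{equation}
\ln\bigl[P(\bb^*)P(A\mid\bb^*)\bigr]\ge
-n\ln n-2^{-L}(m-n)\ln n-\sum_{l=1}^LK_l\ln K_l-O(n).
\label{eq:single}
\end{equation}
Renumbering the groups within each level produces $\prod_{l=1}^LK_l!$ distinct
hierarchies of the same weight. By Eq.~\eqref{eq:Ksum}, the logarithm of this
number is at least $\sum_{l=1}^LK_l\ln K_l-O(n)$. Therefore
\begin{equation}
\ln P_L(A)\ge-n\ln n-2^{-L}(m-n)\ln n-O(n),
\label{eq:lower}
\end{equation}
which matches Eq.~\eqref{eq:upper}.

\subsection{The evidence at every depth}

Equations~\eqref{eq:null}, \eqref{eq:dc}, \eqref{eq:upper} and
\eqref{eq:lower} prove the first main result. \emph{For every connected simple
planar graph satisfying Eq.~\eqref{eq:D}, with or without degree correction,
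and uniformly in $L\ge1$,}
\begin{equation}
\ln R_L=\bigl(1-2^{-L}\bigr)(m-n)\ln n+O(n).
\label{eq:law}
\end{equation}
The web has $m-n=n-3$, which gives the first half of Eq.~\eqref{eq:main}. The
$(u,v)$-flowers, proposed as an extension in Ref.~\cite{web}, are covered as
well. So is the square lattice, which has the same leading term as the web
without being built by any recursion.

The web falls short of the ceiling~\eqref{eq:ceiling} by
$2^{-L}n\ln n+O(n)$. A depth $L\ge\log_2\ln n-O(1)$ is thus necessary and
sufficient to come within $O(n)$ of it: about $\log_2t$ levels, for a graph of
$t$ generations. Also, $\ln(R_{L+1}/R_L)=2^{-L-1}n\ln n+O(n)$. Each additional
level therefore has a finite Ramsey number in the sense of
Refs.~\cite{vazquez2025,web}. Given equal prior odds, the web prefers depth
$L+1$ to depth $L$ with certainty $q<1$ whenever $\ln n\ge C_q2^L$, where $C_q$
depends only on $q$.

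The degree-corrected ratio of Ref.~\cite{web} scores a partition without a
prior on the labels. Under that convention, Eqs.~\eqref{eq:upperlik} and
\eqref{eq:lowerlik} give, for the same graphs,
\begin{equation}
\max_{\bb}\ln\frac{P(A\mid\bb)}{P_0(A)}=\bigl(1-2^{-L}\bigr)\,m\ln n+O(n).
\label{eq:nolabel}
\end{equation}
The dependence on depth is unchanged, and the prefactor is multiplied by
$m/(m-n)$. This tends to $2$ on the web and to $3$ on the diamond lattice. The
same two numbers appear in Refs.~\cite{web,diamond} as ratios of
degree-corrected to plain slopes, where only the plain rule carries a label
prior. In the present model the factor is due entirely to that prior, since
degree correction does not affect the leading term.

\section{Number and size of the communities}
\label{sec:sizes}

I now return to the web and use the term $d_i$ of Eq.~\eqref{eq:edge}, which was
dropped above. Let $n_l(i)$ be the number of nodes in the level-$l$ group of
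node $i$. The quantity
\begin{equation}
\Delta(\bb)=\frac1n\sum_i\ \max_{1\le l\le L}\
\bigl|2^{1-l}\ln n_l(i)-2^{-L}\ln n\bigr|
\label{eq:Delta}
\end{equation}
measures, at all levels at once, how far a hierarchy is from having groups of
size $n^{2^{l-1-L}}$ at level $l$.

Node counts and degree sums are interchangeable here. Indeed
$\kappa_l(i)\ge n_l(i)$, and at each level
$\sum_i\ln[\kappa_l(i)/n_l(i)]\le\sum_i\kappa_l(i)/n_l(i)=2m$. Summing over the
levels with the weights $2^{1-l}$, and using
$|\lambda-2^{-L}\ln n|\le\ln4$, gives
\begin{equation}
n\Delta(\bb)\le\sum_id_i+4m+n\ln4 .
\label{eq:convert}
\end{equation}

Choose the spanning tree $S$ made of two sides of the initial triangle and one
birth edge of each non-seed node. The omitted edges are the third side and the
other birth edges. Apply Eq.~\eqref{eq:edge} to each omitted birth edge at the
node born with it, and to the third side at one of its ends. This collects
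$d_i$ once for every node except two seeds, and each of these has
$d_i\le\ln(2m)$. Equations~\eqref{eq:insert}, \eqref{eq:eps} and
\eqref{eq:convert} then give
\begin{equation}
P(A\mid\bb)\le P(S\mid\bb)
\exp\bigl[-2^{-L}n\ln n-n\Delta(\bb)+O(n)\bigr].
\end{equation}
Multiply by $P(\bb)$, sum over the hierarchies with $\Delta\ge x$, and apply
Eq.~\eqref{eq:sym} to $P_L(S)$:
\begin{equation}
\sum_{\bb:\,\Delta(\bb)\ge x}P(\bb)P(A\mid\bb)
\le\exp\bigl[-(1+2^{-L})\,n\ln n-xn+O(n)\bigr].
\label{eq:tail}
\end{equation}
Dividing by the lower bound~\eqref{eq:lower} proves the second main result.
\emph{There is an absolute constant $C$ such that, for every generation of the
web, every depth $L\ge1$ and every $x\ge0$, with or without degree correction,
the posterior satisfies}
\begin{equation}
P(\Delta\ge x\mid A)\le\exp[-(x-C)\,n].
\label{eq:posterior}
\end{equation}

In particular, $\Delta\le C+1$ with posterior probability at least
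$1-\exp(-n)$. Define the effective number of groups at the finest level by
\begin{equation}
\ln K_{\mathrm{eff}}=-\sum_r^{(1)}\frac{c_r}{n}\ln\frac{c_r}{n}
=\ln n-\frac1n\sum_i\ln n_1(i).
\end{equation}
Then $|\ln K_{\mathrm{eff}}-(1-2^{-L})\ln n|\le\Delta$, which gives the second
half of Eq.~\eqref{eq:main}. The bound on $\Delta$ also controls individual
nodes. By Markov's inequality, for any $a>1$, all but a fraction
$\Delta/\ln a$ of the nodes satisfy
\begin{equation}
\bigl(n^{2^{-L}}/a\bigr)^{2^{l-1}}\le n_l(i)\le
\bigl(a\,n^{2^{-L}}\bigr)^{2^{l-1}}\qquad\text{for all }1\le l\le L .
\end{equation}
At fixed depth, the squaring of sizes used in the construction is thus forced
on the posterior, up to constant factors (Table~\ref{tab:depth}).

The same conclusions hold for the single most probable hierarchy, the one of
minimum description length, provided $n^{2^{-L}}\ge\ln n$. This range includes
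every fixed depth for large $n$, and it ends where $K_{\mathrm{eff}}$ reaches
Peixoto's scale $n/\ln n$~\cite{peixoto2014,peixoto2017}. Within it,
Eq.~\eqref{eq:Ksum} gives $\sum_{l=1}^LK_l\ln K_l=O(n)$. By
Eq.~\eqref{eq:single}, a most probable hierarchy $\hat\bb$ then has log-weight
at least $-(1+2^{-L})n\ln n-O(n)$. Comparing with Eq.~\eqref{eq:tail} at
$x=\Delta(\hat\bb)$ shows that $\Delta(\hat\bb)=O(1)$.

\begin{table}[t]
\centering
\begin{ruledtabular}
\begin{tabular}{c c c c}
depth $L$ & $\lim\,\ln R_L/(n\ln n)$ & $K_{\mathrm{eff}}$
& typical group sizes, finest level first\\
\hline
1 & $1/2$   & $n^{1/2}$   & $n^{1/2}$\\
2 & $3/4$   & $n^{3/4}$   & $n^{1/4},\ n^{1/2}$\\
3 & $7/8$   & $n^{7/8}$   & $n^{1/8},\ n^{1/4},\ n^{1/2}$\\
4 & $15/16$ & $n^{15/16}$ & $n^{1/16},\ n^{1/8},\ n^{1/4},\ n^{1/2}$\\
\end{tabular}
\end{ruledtabular}
\caption{The pseudofractal web under the nested SBM, from
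Eqs.~\eqref{eq:law} and \eqref{eq:posterior}. The last two columns hold up to
constant factors. No model invariant under relabelling exceeds $1$ in the
second column.}
\label{tab:depth}
\end{table}

\section{Conclusions}
\label{sec:conclusions}

I have determined, to within $O(n)$ and at every depth, the log-evidence of the
nested SBM for the pseudofractal web. There are four results. (1)~Depth $L$
yields $\ln R_L=(1-2^{-L})n\ln n+O(n)$, with or without degree correction.
(2)~The leading term of the flat model can be doubled, by about $\log_2\ln n$
levels of nesting, and no model invariant under relabelling improves it
further. (3)~The posterior has an effective number of groups of order
$n^{1-2^{-L}}$, with typical sizes that square from one level to the next.
(4)~The evidence law holds, in the form~\eqref{eq:law}, for all connected
simple planar graphs with a bounded mean of $k\ln k$.

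The scale $\sqrt n$ found in Ref.~\cite{web} is thus the correct one for a
single level. It is not an intrinsic property of the web, since the same graph
gives $n^{3/4}$ as soon as a second level is allowed. When exponents for the
number of communities are compared between networks~\cite{powerlaw}, the depth
of the detection rule has to be held fixed.

Three questions remain open. The $O(n)$ term is not determined, so the results
are asymptotic and do not give numerical values for the Ramsey numbers.
Equation~\eqref{eq:posterior} fixes the effective number of groups, but for the
raw count it gives only $K_1\ge K_{\mathrm{eff}}$, because a small fraction of
the nodes could sit in many small groups. Finally, the sub-webs attain the
evidence to within $O(n)$, but I have not shown that the groups of a typical
posterior hierarchy have their shape as well as their size.

\end{document}
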